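\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\pto}{\overset{\mathbb{P}}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vecd}{vecd}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\textsc{Stability Restrictions and the Rank Condition:\\[3pt] An Elementary Proof}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\textsc{Abstract}
\end{center}

\begin{quote}\small
When a proxy-SVAR undergoes a break in volatility, stability restrictions can identify its parameters even if the instruments are weak or contaminated. Angelini, Fanelli and Neri (2024) show that, at a regular point, local identification is equivalent to a rank condition. We give a short, self-contained proof of their result in full generality. The difficult half is necessity, for which the classical arguments solve a differential equation or invoke the constant rank theorem. We instead minimize one function over one ball. Intuitively, if the true parameter is isolated, the squared distance between true and model-implied covariances keeps an interior minimum after a small tilt in any direction. The first-order condition then puts that direction in the row space of the Jacobian. The proof uses only the extreme value theorem, the first-order condition and the continuity of determinants.
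\end{quote}

\section{Introduction}

Proxy-SVARs recover macroeconomic shocks from their correlation with external instruments. In applications the instruments may be weak, they may be correlated with non-target shocks, and the covariance matrix of the data may shift within the sample. Angelini, Fanelli and Neri (2024), henceforth AFN, use the third problem to address the first two. They add the instruments to the VAR and specify which coefficients are unaffected by the shift. Their main result, Proposition 2 of their paper, says that at a regular point the parameters are locally identified if and only if a certain Jacobian has full column rank.

The formula for the Jacobian is an application of the product rule, and sufficiency follows from the definition of a derivative. The substance lies in necessity. A null vector of the Jacobian leaves the covariances unchanged only to first order, whereas a failure of identification requires parameters that reproduce them exactly. The usual proofs construct a curve or a manifold of such parameters.

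We show that no such construction is needed. If no parameter on a small sphere around the true value reproduces the covariances, a slightly tilted distance criterion attains its minimum inside the sphere. Its first-order condition is incompatible with a constant, deficient rank. Written in full, the argument takes two short paragraphs.

\paragraph{Connections with the literature}
The model and the statement are those of AFN, who build on Magnusson and Mavroeidis (2014) and Bacchiocchi and Fanelli (2015). The general rank criterion at regular points goes back to Fisher (1966) and Rothenberg (1971). AFN place their proofs in a supplement that we have not consulted, so our benchmark is the three routes to necessity that we know.

The first is Rothenberg's. It selects a null vector that varies continuously with the parameter and follows it by solving a differential equation. The second applies the constant rank theorem (Rudin, 1976, Theorem 9.32), as Al-Sadoon and Zwiernik (2019) do for rational expectations models. That theorem contains the whole difficulty, and its proof changes coordinates by means of the inverse function theorem. The third route comes from optimization. An isolated solution of a system of equations is a constrained local minimizer of every linear function, so the Lagrange multiplier rule under constant rank (Janin, 1984) applies. The simplest proof of that rule known to us is the penalty proof of Haeser and Santos (2024), which draws on Andreani et al.\ (2012) and descends from McShane (1973). It solves a sequence of penalized problems, proves that their solutions converge, re-expresses the multipliers in a basis of gradients, bounds them, and extracts a limit.

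Our argument is closest to the third route, and the idea of combining a squared residual with a linear objective belongs to that literature. Forcing a minimum into the interior by a bound on the boundary is also familiar from Spivak's (1965) proof of the inverse function theorem. What we add is that, for identification, a single minimization suffices: the sequence, the multipliers and the passage to the limit all disappear. We have not seen the rank condition proved in this way. Short algebraic proofs exist when the impact matrix is constant and unrestricted (see Milunovich, 2026), but they do not cover general restrictions or changing impact effects. For the latter, see also Bacchiocchi and Kitagawa (2024).

\paragraph{Structure of the paper}
Section \ref{sec:model} sets out the model, states the identification result and records its consequence for estimation. Section \ref{sec:example} illustrates the role of the hypotheses, and Section \ref{sec:conclusion} concludes. Complete proofs are in the supplementary material that follows it.

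\section{Proxy-SVARs with a Volatility Break}\label{sec:model}

\subsection{Model and Instruments}

Let $\eta_t:=(u_t',z_t')'$ stack the $n$ innovations of a VAR and $r$ instruments, and put $q:=n+r$. Let $\xi_t$ stack the target shocks, the non-target shocks and the instruments' measurement errors, with $\mathbb{E}(\xi_t\xi_t')=I_q$. Up to the break date $\eta_t=G\xi_t$, and afterwards $\eta_t=K\Psi^{1/2}\xi_t$, where
\[
G=\begin{pmatrix} H_{\bullet1}&H_{\bullet2}&0\\ \Phi&\Upsilon&\Omega_{tr}\end{pmatrix},
\qquad K:=G+\Delta_G,
\]
and $\Psi$ is diagonal with positive diagonal entries. The blocks $H_{\bullet1}$ and $H_{\bullet2}$ are the impact effects of target and non-target shocks. The blocks $\Phi$, $\Upsilon$ and $\Omega_{tr}$ measure instrument relevance, contamination and noise. We make no assumption on $\Phi$ or $\Upsilon$ in either regime. The covariance matrices of $\eta_t$ in the two regimes are
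\[
\Sigma_{\eta,1}=GG',\qquad \Sigma_{\eta,2}=K\Psi K'.
\]

\subsection{Restrictions and Assumptions}

Stability restrictions take the affine form
\begin{equation}\label{eq:restr}
\vecc G=S_G\gamma+s_G,\qquad
\vecc\Delta_G=S_{\Delta_G}\delta+s_{\Delta_G},\qquad
\vecd\Psi=S_\Psi\psi+s_\Psi ,
\end{equation}
where the matrices $S_\bullet$ and vectors $s_\bullet$ are known and $\vecd$ extracts the diagonal. The free parameters $\gamma$, $\delta$, $\psi$ have dimensions $a$, $b$, $c$. Write $\varsigma:=(\gamma',\delta',\psi')'$ and $d:=a+b+c$. The implied covariances are collected in the polynomial map
\[
f(\varsigma):=\begin{pmatrix}\vech(GG')\\ \vech(K\Psi K')\end{pmatrix}\in\mathbb{R}^{q(q+1)},
\qquad \J(\varsigma):=\frac{\partial f(\varsigma)}{\partial\varsigma'} .
\]
AFN's distance function is $m(\sigma_\eta,\varsigma)=\sigma_\eta-f(\varsigma)$, where $\sigma_\eta$ stacks $\vech\Sigma_{\eta,1}$ and $\vech\Sigma_{\eta,2}$. Its Jacobian is $-\J$, and the sign does not affect ranks.

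\begin{assumption}[True Parameter]\label{ass:true}
The point $\varsigma_0$ is interior to the parameter space $\Ps\subseteq\mathbb{R}^d$, and the true covariances are $f(\varsigma_0)$.
\end{assumption}

This is the usual setting for a rank condition. The point $\varsigma_0$ is \emph{locally identified} by the moment conditions if it is an isolated solution of $f(\varsigma)=f(\varsigma_0)$. It is \emph{regular} if $\rank\J(\varsigma)$ is constant near $\varsigma_0$. AFN's assumptions on mixing, stationarity and the break date play no part in the identification argument.

\subsection{Identification}

The following is AFN's Proposition 2. The constant matrices $D_q^+$ and $\mathcal{F}$ are defined in Section \ref{sec:notation}.

\begin{proposition}[Rank and Order Conditions]\label{prop:id}
Under Assumption \ref{ass:true} and restrictions \eqref{eq:restr}, let $\varsigma_0$ be regular. Whatever the relevance and contamination of the instruments:

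\noindent(i) $\varsigma_0$ is locally identified if and only if $\rank\J(\varsigma)=a+b+c$ near $\varsigma_0$, where
\begin{equation}\label{eq:jac}
\J(\varsigma)=2(I_2\otimes D_q^+)
\begin{pmatrix} G\otimes I_q&0&0\\ K\Psi\otimes I_q&K\Psi\otimes I_q&K\otimes K\end{pmatrix}
\diag\bigl(S_G,\,S_{\Delta_G},\,\tfrac12\mathcal{F}S_\Psi\bigr);
\end{equation}
(ii) local identification requires $a+b+c\le(n+r)(n+r+1)$;

\noindent(iii) if $\Delta_G=0$ is imposed, so that $\varsigma=(\gamma',\psi')'$, then
\[
\J(\varsigma)=2(I_2\otimes D_q^+)
\begin{pmatrix} G\otimes I_q&0\\ G\Psi\otimes I_q&G\otimes G\end{pmatrix}
\diag\bigl(S_G,\,\tfrac12\mathcal{F}S_\Psi\bigr),
\]
and $\varsigma_0$ is locally identified if and only if this matrix has rank $a+c$ near $\varsigma_0$.
\end{proposition}

The proof is in Section \ref{sec:proof}. It shows that, when the rank is deficient, every sufficiently small sphere centered at $\varsigma_0$ contains an observationally equivalent parameter. Apart from the computation of \eqref{eq:jac}, it uses only that $f$ is continuously differentiable. The equivalence therefore also holds with several breaks or with smooth nonlinear parametrizations. Instrument properties never enter the argument, although they can affect whether the rank condition is met at a given point.

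\subsection{Estimation}

For completeness we record the consequence for the classical minimum distance (CMD) estimator, the subject of AFN's Proposition 3. We claim no novelty for this part, which follows the standard argument (Newey and McFadden, 1994). To accommodate local-to-zero instruments, the true parameter may drift with the sample size $T$.

\begin{assumption}[Reduced-Form Estimates]\label{ass:clt}
The true parameters satisfy $\varsigma_T\to\varsigma_0$. The estimated covariances satisfy $\sqrt{T}\,(\hat\sigma_\eta-f(\varsigma_T))\dto N(0,V)$, with $V$ positive definite, and $\hat V\pto V$.
\end{assumption}

For $\varsigma_T\equiv\varsigma_0$, this is the reduced-form limit from which AFN also start; see Br\"uggemann et al.\ (2016). Let $\hat\varsigma_T$ be a measurable minimizer over $\Ps$ of
\[
C_T(\varsigma):=(\hat\sigma_\eta-f(\varsigma))'\,\hat V^{-1}(\hat\sigma_\eta-f(\varsigma)).
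\]

\begin{proposition}[CMD Estimator]\label{prop:cmd}
Under Assumptions \ref{ass:true}--\ref{ass:clt}, let $\J_0:=\J(\varsigma_0)$ have rank $d$. Let $\Ps$ be compact and contain no other solution of $f(\varsigma)=f(\varsigma_0)$. Then $\hat\varsigma_T\pto\varsigma_0$ and
\[
\sqrt{T}\,(\hat\varsigma_T-\varsigma_T)\dto N\bigl(0,(\J_0'V^{-1}\J_0)^{-1}\bigr).
\]
The same conclusions hold for any subvector, with the corresponding block of the covariance matrix.
\end{proposition}

AFN's statement does not list the uniqueness condition on $\Ps$. By Proposition \ref{prop:id}, it holds automatically when $\Ps$ is a small enough neighborhood of $\varsigma_0$. On larger sets it cannot be omitted, as we show next.

\section{An Illustration with One Instrument}\label{sec:example}

Take $n=2$ and $r=1$, impose $\Delta_G=0$ and $\Psi=2I_3$, and let
\[
G=\begin{pmatrix}1&\gamma_1&0\\ \gamma_2&\gamma_3&0\\0&0&1\end{pmatrix},
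\qquad \varsigma_0=(0,0,1)'.
\]
Since $\Sigma_{\eta,2}=2\Sigma_{\eta,1}$, the only informative moments are $1+\gamma_1^2$, $\gamma_2+\gamma_1\gamma_3$ and $\gamma_2^2+\gamma_3^2$.

\paragraph{Regularity.} Equating these moments to their true values gives $\varsigma=(0,0,\pm1)'$, so $\varsigma_0$ is locally identified. Their Jacobian determinant is $4\gamma_1(\gamma_3-\gamma_1\gamma_2)$. It vanishes at $\varsigma_0$ but not at nearby points with $\gamma_1\ne0$. Hence the necessity part of Proposition \ref{prop:id} fails without regularity.

\paragraph{Uniqueness.} Now impose $\gamma_1=0$ as well. The rank condition holds at $(\gamma_2,\gamma_3)=(0,1)$, but $C_T$ is even in $\gamma_3$. On $\Ps=[-2,2]^2$ one can thus always select a minimizer with $\gamma_3\le0$, and this estimator is inconsistent.

\section{Concluding Remarks}\label{sec:conclusion}

The necessary and sufficient rank condition for proxy-SVARs with stability restrictions follows from first-year calculus and linear algebra. Sufficiency is the definition of the derivative. Necessity is the first-order condition of one tilted least squares problem. Neither direction needs an implicit function, a change of coordinates or a differential equation.

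\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\textsc{Supplementary Material}}\end{center}

\section{Notation}\label{sec:notation}

Norms are Euclidean. The matrix $\mathcal{F}$ is defined by $\vecc\Psi=\mathcal{F}\vecd\Psi$ for diagonal $\Psi$. The duplication matrix $D_q$ is defined by $\vecc X=D_q\vech X$ for symmetric $X$, and $D_q^+:=(D_q'D_q)^{-1}D_q'$. For any $q\times q$ matrix $X$, the symmetric matrix nearest to $X$ in least squares is $(X+X')/2$, so
\[
\vech(X+X')=2D_q^+\vecc X .
\]
We also use $\vecc(AXB)=(B'\otimes A)\vecc X$. Both identities are standard (Magnus and Neudecker, 1988).

\section{Proof of Proposition \ref{prop:id}}\label{sec:proof}

\noindent\textbf{The Jacobian.} By the product rule, $\mathrm{d}(K\Psi K')=X+X'$ with $X=(\mathrm{d}K)\Psi K'+\frac12K(\mathrm{d}\Psi)K'$. Hence
\[
\mathrm{d}\vech(K\Psi K')=2D_q^+\Bigl[(K\Psi\otimes I_q)\vecc\mathrm{d}K+\tfrac12(K\otimes K)\vecc\mathrm{d}\Psi\Bigr].
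\]
Substituting $\vecc\mathrm{d}K=S_G\,\mathrm{d}\gamma+S_{\Delta_G}\mathrm{d}\delta$ and $\vecc\mathrm{d}\Psi=\mathcal{F}S_\Psi\,\mathrm{d}\psi$ gives the second block row of \eqref{eq:jac}. The same formula with $G$ in place of $K$ and the constant $I_q$ in place of $\Psi$ gives the first.

Now put $g(x):=f(\varsigma_0+x)-f(\varsigma_0)$ and $A(x):=\J(\varsigma_0+x)$. By regularity, $A(x)$ has the same rank $\rho$ for all small $x$. Part (i) asserts that $0$ is an isolated zero of $g$ if and only if $\rho=d$.

\medskip
\noindent\textbf{Sufficiency.} If $\rho=d$, there is $\kappa>0$ with $\|A(0)x\|\ge\kappa\|x\|$ for all $x$. Since $g(x)=A(0)x+o(\|x\|)$, we have $g(x)\neq0$ for all small $x\ne0$.

\medskip
\noindent\textbf{Necessity.} If $\rho<d$, choose $v\in\mathbb{R}^d$ outside the row space of $A(0)$. The matrix $\binom{A(x)}{v'}$ has a nonzero minor of order $\rho+1$ at $x=0$, and hence, by continuity, for all small $x$. But $A(x)$ itself has rank $\rho$. So, for every sufficiently small $R>0$,
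\begin{equation}\label{eq:key}
v\text{ is outside the row space of }A(x)\text{ whenever }\|x\|\le R.
\end{equation}

Fix such an $R$, and suppose that $g$ has no zero on the sphere $\|x\|=R$. Then $\|g\|^2$ has a positive minimum on the sphere, so for a small enough $\alpha>0$ the function
\[
Q(x):=\|g(x)\|^2-\alpha\,v'x
\]
is positive there. Since $Q(0)=0$, the minimum of $Q$ over the ball $\|x\|\le R$ is attained at an interior point $x^*$. The first-order condition is
\[
2\,g(x^*)'A(x^*)=\alpha\,v',
\]
which contradicts \eqref{eq:key}. Thus $g$ has a zero on every small sphere, and $0$ is not an isolated zero.

\medskip
\noindent\textbf{Parts (ii) and (iii).} The matrix $\J$ has $q(q+1)$ rows, so rank $d$ requires $d\le q(q+1)$. Part (iii) is part (i) with $b=0$ and $K=G$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:cmd}}

Since $\hat\sigma_\eta\pto f(\varsigma_0)$, we have $C_T(\hat\varsigma_T)\le C_T(\varsigma_0)\pto0$. Because $\hat V^{-1}$ has a positive definite limit, this gives $f(\hat\varsigma_T)\pto f(\varsigma_0)$. By compactness and uniqueness, $\|f(\varsigma)-f(\varsigma_0)\|$ is bounded away from zero on the part of $\Ps$ outside any open ball around $\varsigma_0$. Hence $\hat\varsigma_T\pto\varsigma_0$.

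With probability tending to one, $\hat\varsigma_T$ is therefore interior and satisfies $\hat{\J}'\hat V^{-1}(\hat\sigma_\eta-f(\hat\varsigma_T))=0$, where $\hat{\J}:=\J(\hat\varsigma_T)$. Write
\[
f(\hat\varsigma_T)-f(\varsigma_T)=\bar{\J}\,(\hat\varsigma_T-\varsigma_T),\qquad
\bar{\J}:=\int_0^1\J\bigl(\varsigma_T+s(\hat\varsigma_T-\varsigma_T)\bigr)\,\mathrm{d}s .
\]
Both $\hat{\J}$ and $\bar{\J}$ converge in probability to $\J_0$, and $\J_0'V^{-1}\J_0$ is invertible. So, with probability tending to one,
\[
\sqrt{T}\,(\hat\varsigma_T-\varsigma_T)
=(\hat{\J}'\hat V^{-1}\bar{\J})^{-1}\hat{\J}'\hat V^{-1}\,\sqrt{T}\,(\hat\sigma_\eta-f(\varsigma_T)).
\]
Slutsky's theorem gives the stated limit, and the claim for subvectors follows by selecting coordinates. \hfill$\blacksquare$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Al-Sadoon, M. M. and Zwiernik, P. (2019). The identification problem for linear rational expectations models. arXiv:1908.09617.
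\item Andreani, R., Haeser, G., Schuverdt, M. L., and Silva, P. J. S. (2012). A relaxed constant positive linear dependence constraint qualification and applications. \emph{Mathematical Programming}, 135:255--273.
\item Angelini, G., Fanelli, L., and Neri, L. (2024). Invalid proxies and volatility changes. arXiv:2403.08753.
\item Bacchiocchi, E. and Fanelli, L. (2015). Identification in structural vector autoregressive models with structural changes, with an application to US monetary policy. \emph{Oxford Bulletin of Economics and Statistics}, 77:761--779.
\item Bacchiocchi, E. and Kitagawa, T. (2024). SVARs with breaks: Identification and inference. arXiv:2405.04973.
\item Br\"uggemann, R., Jentsch, C., and Trenkler, C. (2016). Inference in VARs with conditional heteroskedasticity of unknown form. \emph{Journal of Econometrics}, 191:69--85.
\item Fisher, F. M. (1966). \emph{The Identification Problem in Econometrics}. McGraw-Hill.
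\item Haeser, G. and Santos, D. O. (2024). A simple proof of existence of Lagrange multipliers. arXiv:2402.05335.
\item Janin, R. (1984). Directional derivative of the marginal function in nonlinear programming. \emph{Mathematical Programming Study}, 21:110--126.
\item Magnus, J. R. and Neudecker, H. (1988). \emph{Matrix Differential Calculus with Applications in Statistics and Econometrics}. Wiley.
\item Magnusson, L. M. and Mavroeidis, S. (2014). Identification using stability restrictions. \emph{Econometrica}, 82:1799--1851.
\item McShane, E. J. (1973). The Lagrange multiplier rule. \emph{American Mathematical Monthly}, 80:922--925.
\item Milunovich, G. (2026). Identification through heteroskedasticity in one lemma: Partial identification, an eigenvalue construction, and a caution on rank tests. arXiv:2610.41361.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier.
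\item Rothenberg, T. J. (1971). Identification in parametric models. \emph{Econometrica}, 39:577--591.
\item Rudin, W. (1976). \emph{Principles of Mathematical Analysis}, 3rd edition. McGraw-Hill.
\item Spivak, M. (1965). \emph{Calculus on Manifolds}. Benjamin.
\end{list}

\end{document}
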